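# Language Models Share a Metric, and Hence Their Near-Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoder-only Transformers almost surely send distinct prompts to distinct last-token states. We ask how far apart they send two *given* prompts. For prompts that differ in one phrase after $n$ common tokens, we determine this distance up to constant factors, by a formula in which the weights do not appear. The formula counts rooted trees in the two phrases and depends only on $n$, the depth and the positional embeddings. It is an upper bound for all weights. Under explicit width and context conditions it is also a lower bound with high probability, at initialization and after gradient training. For deep models with smooth or absent positional embeddings, the distance has order $n^{-\kappa}$, where $\kappa$ is the length of the shortest subsequence that occurs a different number of times in the two phrases. A hidden state with noise $n^{-\alpha}$ therefore reveals exactly the phrase's subsequence counts of length below $\alpha$.

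## 1 Introduction

Nikolaou et al. (2025) proved that the map from prompts to last-token states is almost surely injective. They also showed that inversion tolerates noise below half the relevant separation margin. Their argument treats all pairs of prompts alike and gives no estimate of the separation. This leaves a natural question:

*Which pairs of prompts does a language model place close together, and does the answer depend on the model?*

We show that in a long context the order of magnitude is dictated by combinatorics. Take a typical deep model without positional embeddings. After $n$ tokens, replacing $a$ by $b$ moves later states by about $n^{-1}$. Replacing $ab$ by $ba$ moves them by $n^{-2}$, and replacing $abba$ by $baab$ moves them by $n^{-3}$. Training changes only the constants.

**Our approach.** We treat the share of attention given to the phrase as a complex variable. The Taylor coefficients of the hidden states are then combinations of tree counts, and each layer adds one level to the trees. Conversely, we build for each tree a small Transformer that detects it in any admissible context. A normal-family argument passes from this witness to typical weights, uniformly in the context.

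**Main result.** Let $u\ne v$ be phrases of the same fixed length, placed between a prefix $\pi$ of length $n$ and a nonempty suffix $w$. Under the conditions of §2, the last-token state $\mathbf r$ of a model of depth $L\geq2$ satisfies

$$\|\mathbf r(\pi uw;\theta)-\mathbf r(\pi vw;\theta)\|\ \asymp\ \max_\tau\frac{|N_\tau(u)-N_\tau(v)|}{n^{|\tau|}}.$$

Here $\tau$ ranges over an explicit finite set of labelled trees of height at most $L$, and $N_\tau$ is a weighted count of the occurrences of $\tau$.

**Significance.** Earlier quantitative results bound the influence of an edit at first order, roughly $1/n$. We obtain matching upper and lower bounds at every order, for each pair of phrases. The threshold for noisy inversion then turns out to be the threshold of a classical problem, the reconstruction of a word from its subsequences. We also obtain explicit phrases that are superpolynomially close in every model without positional embeddings.

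## 2 Transformers share a metric

**Summary.** We define a weight-free quantity $\Gamma$. Every model separates the two prompts by $O(\Gamma)$, some bounded model separates them by $\Omega(\Gamma)$, and consequently so does a typical model.

**Approach.** We use the causal pre-LayerNorm architecture of Nikolaou et al., with vocabulary $\mathcal V$, $L\ge2$ blocks, width $d$, $H$ heads and $\varepsilon_{\rm LN}>0$. Each MLP has one hidden layer of width $d_{\rm ff}$ and a real-analytic, non-polynomial activation $\sigma$, such as GELU.

Token $s_i$ enters as $E_{s_i}+P_i$. We call $P=(P_i)$ the *table* and write $\theta$ for all other parameters. The table may have any length, and $P=0$ is allowed. Adding a multiple of the all-ones vector $\mathbf 1$ to $P_i$ only translates the states at position $i$, so we assume $P_i\perp\mathbf 1$.

Fix $m\ge1$, $B>0$ and $\varphi\in(0,1]$. A *context* consists of a prefix $\pi$ of length $n\ge1$, a nonempty suffix $w$, and a table with $\|P_i\|\le B$. Positions $n+1,\dots,n+m$ form the *slot*, and we put $p_i=P_{n+i}$. For distinct $u,v\in\mathcal V^m$, the *gap* is

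$$G(\theta)=\mathbf r(\pi uw;\theta)-\mathbf r(\pi vw;\theta).$$

The context is *admissible* if $|w|\le n$ and some token $\star$, absent from $u$ and $v$, fills at least a fraction $\varphi$ of $\pi$. In ordinary text, $\star$ could be any common word that the two phrases do not use. Constants may depend on the architecture and on $m,B,\varphi$, but never on the context.

**Definition 2.1 (Tree counts).** A *tree* is a finite rooted tree in which each node $\nu$ carries a token $a_\nu$ and a monomial $f_\nu$ on $\mathbb R^d$ of degree less than $m$. It is *plain* if every $f_\nu=1$. Its size $|\tau|$ is its number of nodes, and a single node has height one.

A *placement* of $\tau$ in $u$ is a map $\psi$ from nodes to positions of $u$ with $u_{\psi(\nu)}=a_\nu$ and $\psi(\text{child})\le\psi(\text{parent})$. Set

$$N_\tau(u)=\sum_{\psi}\prod_\nu f_\nu(p_{\psi(\nu)}).$$

Equivalently, if the root carries $(a,f)$ and has subtrees $\tau_1,\dots,\tau_q$, then

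$$N_\tau(u)=\sum_{i:\,u_i=a}f(p_i)\prod_{l=1}^qN_{\tau_l}(u_{\le i}).\tag{1}$$

Let $k=\kappa_L(u,v)$ be the least size of a plain tree of height at most $L$ whose counts in $u$ and $v$ differ. Define

$$\delta_j=\max_{|\tau|\le j,\ \mathrm{height}(\tau)\le L}|N_\tau(u)-N_\tau(v)|,\qquad \Gamma=\max_{1\le j\le k}\frac{\delta_j}{n^j},$$

with $\delta_0=0$. Plain counts are integers, so $\Gamma\ge n^{-k}$.

Write $\binom ux$ for the number of occurrences of the word $x$ as a subsequence of $u$, not necessarily contiguous. Let $\kappa(u,v)$ be the least length of an $x$ with $\binom ux\ne\binom vx$.

**Lemma 2.2 (Trees and subsequences).** *We have $\kappa\le\kappa_L\le m$, and $\kappa_L=\kappa$ whenever $\kappa<2^L$.*

The proof is in Appendix A. Our first theorem needs no randomness and no condition on width.

**Theorem 2.3 (Upper bound for all weights).** *For every $R$ there is $C$ such that $\|G(\theta)\|\le C\,\Gamma$ in every context and for all $\|\theta\|\le R$. If $p_1=\dots=p_m$, then*

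$$\|G(\theta)\|\le C'\,(C'm/n)^{k},$$

*where $C'$ depends only on the architecture, $R$ and $B$.*

*Sketch of proof (full proof in Appendix B).* Give each slot token weight $n\varepsilon$ in every attention sum, so that $\varepsilon=1/n$ is the true model. The gap is holomorphic and bounded on a disc of radius comparable to $1/m$. By (1), its coefficient of $\varepsilon^j$ is $O(\delta_j)$. ∎

The lower bound needs room to store a tree of size $k$.

**Assumption W.** $d\ge4k+2$, $H\ge k$ and $d_{\rm ff}\ge k$.

**Theorem 2.4 (A bounded witness).** *Under Assumption W there are $R_0,c_0,n_0>0$ with the following property. For every admissible context with $n\ge n_0$, some $\theta$ with $\|\theta\|\le R_0$ satisfies $\|G(\theta)\|\ge c_0\Gamma$.*

*Sketch of proof (full proof in Appendix C).* Each node of a suitable tree receives one head, which performs the sum in (1). Each internal node also receives one neuron, whose Taylor expansion contains the product. The embedding of $\star$ is chosen to cancel the contribution of the prefix exactly. ∎

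**Theorem 2.5 (The distance for typical weights).** *Under Assumption W, let $\theta$ have a law $\mu$ with a density. For every $\eta>0$ there are $c,C>0$, depending also on $\mu$ and $\eta$, such that in every admissible context with $n\ge n_0$,*

$$\Pr_{\theta\sim\mu}\big[\,c\,\Gamma\le\|G(\theta)\|\le C\,\Gamma\,\big]\ge1-\eta .$$

*Sketch of proof (full proof in Appendix C).* The functions $G/\Gamma$ form a normal family. By Theorem 2.4 none of their limits vanishes identically, so each limit has a null zero set. ∎

**Corollary 2.6 (Persistence under training).** *Theorem 2.5 applies to a model initialized with a density and trained by finitely many gradient steps on the cross-entropy loss, with step sizes in $(0,1)$. The model may have no table, or a table trained jointly with $\theta$. In the latter case $\mu$ is the law of $\theta$ conditional on the learned table.*

*Proof.* Nikolaou et al. (Appendix C.2) prove that such steps preserve absolute continuity of the joint law of all parameters. The conditional law of $\theta$ therefore has a density almost surely. Their proof uses only analyticity and the Hessian at the origin, whose nonzero block involves only the unembedding layer, so it also covers models with no table. ∎

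Once $\mu$ is fixed, the theorem covers all bounded tables, including extensions of the learned table to longer contexts.

**Failure cases.** The lower bound cannot hold for all weights, since a model with zero value matrices has $G=0$. We do not claim that admissibility or Assumption W is necessary. For rotary encodings, the proof of Theorem 2.3 applies with $P_i$ listing the sines and cosines at position $i$, but we do not prove a matching lower bound.

## 3 Prompt recovery under noise

The formula for $\Gamma$ distinguishes two kinds of table. A table is *rough* if $\|p_i-p_j\|$ is at least a fixed positive constant for all $i\neq j$. It is *smooth* if $P_i=\gamma(i/K)$, where $\gamma$ is a fixed $C^\infty$ curve on $[0,1]$ and $K$ is at least the prompt length. Smooth tables include $P=0$ and any finite table stretched to longer contexts along a smooth interpolating curve.

**Proposition 3.1 (Rough and smooth tables).** *For rough tables, $\Gamma\asymp1/n$. For smooth tables, $\Gamma=O(n^{-\kappa})$, and $\Gamma\asymp n^{-\kappa}$ if $\kappa<2^L$.*

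The proof is in Appendix D.

**Threat model.** An observer knows the model and the context. The unknown phrase $u$ lies in $\mathcal A^m$, where $\mathcal A\subseteq\mathcal V\setminus\{\star\}$ and $|\mathcal A|\ge2$. The observer receives $\mathbf r(\pi uw)$ with an adversarial error of norm at most $n^{-\alpha}$.

The *$j$-deck* of $u$ is the list of all $\binom ux$ with $|x|\le j$. Let $k_m$ be the least $j$ for which the $j$-deck determines every word in $\mathcal A^m$. Merging letters shows that $k_m$ is the same as for binary words.

**Theorem 3.2 (What a noisy state reveals).** *Suppose $k_m<2^L$, Assumption W holds with $k=k_m$, and $\theta$ has a density. Take admissible contexts with smooth tables and $n\to\infty$, and let $\alpha>0$ be a non-integer. With probability tending to one, the following hold for all $u,v\in\mathcal A^m$.*

1. *Nearest-neighbour decoding of any noisy state of $u$ returns a phrase with the same $\lfloor\alpha\rfloor$-deck as $u$.*
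2. *If $u$ and $v$ have the same $\lfloor\alpha\rfloor$-deck, some observation is consistent with both.*

*Thus all phrases can be recovered exactly if $\alpha>k_m$, and no decoder achieves this if $\alpha<k_m$.*

*Proof.* There are finitely many pairs. If their decks differ, then $\kappa<\alpha$. By Theorem 2.5 and Proposition 3.1, the gap then exceeds $2n^{-\alpha}$ with probability tending to one, which gives (1). If $u\ne v$ have the same deck, then $\kappa>\alpha$, and the gap is below $n^{-\alpha}$ with probability tending to one. The exact state of $u$ is then a legal observation for $v$. ∎

Known bounds on deck reconstruction now become bounds on the precision of inversion:

$$e^{\Omega(\sqrt{\log m})}\le k_m\le\lfloor\tfrac{16}{7}\sqrt m\rfloor+5$$

(Dudík and Schulman, 2003; Krasikov and Roditty, 1997). For rough tables, the same proof puts the threshold at $\alpha=1$ for every $m$.

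Part (2) remains true if the observer receives every hidden state outside the slot, at every layer, each with error $n^{-\alpha}$. Prefix states do not depend on the phrase, and Proposition B.3 applies to every suffix state.

## 4 Examples

Write $a,b$ for two distinct tokens. For $u=ab$ and $v=ba$, the definition gives

$$\Gamma\asymp\frac{\|p_1-p_2\|}{n}+\frac1{n^2}.$$

The first term is the order information supplied by the table. The second is supplied by the causal mask.

Higher orders arise from the Thue–Morse words. Set $U_0=a$, $V_0=b$, $U_{j+1}=U_jV_j$ and $V_{j+1}=V_jU_j$. It is classical that $\kappa(U_j,V_j)=j+1$ (Ochsenschläger, 1981), and Appendix A recalls the proof.

| $u$ | $v$ | A shortest separating subsequence | Its counts | Gap (deep model, smooth table) |
|---|---|---|---|---|
| $a$ | $b$ | $a$ | 1, 0 | $n^{-1}$ |
| $ab$ | $ba$ | $ab$ | 1, 0 | $n^{-2}$ |
| $abba$ | $baab$ | $abb$ | 1, 0 | $n^{-3}$ |
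| $abbabaab$ | $baababba$ | $abbb$ | 4, 2 | $n^{-4}$ |

**Corollary 4.1 (Near-collisions common to all models).** *Let $j=\lfloor\frac12\log_2n\rfloor$. Every model with $P=0$, whatever its depth, width and weights, satisfies*

$$\sup_{|\pi|=n,\ |w|\ge1}\|\mathbf r(\pi U_jw)-\mathbf r(\pi V_jw)\|\le n^{-(1/4-o(1))\log_2n}.$$

*Proof.* Apply the second bound of Theorem 2.3 with $m\le\sqrt n$ and $k\ge j+1$. ∎

## 5 Related work

**Analytical properties of Transformers.** Generic injectivity is due to Sutter et al. (2025) for the full hidden-state matrix, and to Nikolaou et al. (2025) for the last token and under training. We adopt the latter's strategy of combining a witness with analyticity, and make it quantitative. Von Strauss (2025) develops a layerwise version and measures margins empirically.

Hahn (2020) bounds the influence of one token by $O(1/n)$. Barbero et al. (2024) exhibit prompts whose states converge to each other. Xiang (2026) bounds the influence of a fixed initial prompt after $t$ further tokens by $O((\log t)^{L-1}/t)$, and attains this rate in a linear model. These works do not determine the order of the gap for a given pair in a typical Transformer.

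The closest algebraic work is by Heo et al. (2026). They relate the depth of state-space models to solvable Lie algebras and show that $L$ abelian layers approximate general flows to order $2^L$. Lemma 2.2 is a discrete counterpart of that doubling. Expansions indexed by rooted trees go back to Butcher (1963), and extracting products from a smooth activation appears in Lin, Tegmark and Rolnick (2017).

**Inverse problems.** The SipIt algorithm of Nikolaou et al. recovers a prompt from the states at all positions, given noise below half the one-step margin. Theorem 3.2 locates the noise threshold when the states of a phrase are unavailable. Reconstruction from decks was studied by Manvel et al. (1991) and in the papers cited in §3. We know of no earlier link between that problem and Transformer inversion.

## 6 Discussion and conclusions

Injectivity has a quantitative form that typical models share. For prompts differing in one phrase, the depth, the table and the phrases fix the order of the distance. With smooth positions, each additional $\log_2 n$ bits of precision exposes one more level of subsequence statistics.

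These are statements about exact arithmetic, with constants uniform in the context length. The lower-bound constants are not explicit, and the constants in both directions may be very poor for trained models with sharp attention. We ran no experiments and do not claim that the rates are visible at present context lengths. A matching lower bound for rotary encodings remains open.

## References

- F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. arXiv:2406.04267, 2024.
- J. C. Butcher. Coefficients for the study of Runge–Kutta integration processes. *J. Austral. Math. Soc.*, 1963.
- M. Dudík and L. J. Schulman. Reconstruction from subsequences. *J. Combin. Theory A*, 2003.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
- G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman and B. L. Sabatini. Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573, 2026.
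- I. Krasikov and Y. Roditty. On a reconstruction problem for sequences. *J. Combin. Theory A*, 1997.
- H. W. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.*, 2017.
- B. Manvel, A. Meyerowitz, A. Schwenk, K. Smith and P. Stockmeyer. Reconstruction of sequences. *Discrete Math.*, 1991.
- B. Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.
- G. Nikolaou, T. Mencattini, D. Crisostomi, A. Santilli, Y. Panagakis and E. Rodolà. Language models are injective and hence invertible. arXiv:2510.15511, 2025.
- P. Ochsenschläger. Binomialkoeffizienten und Shuffle-Zahlen. Technical report, TH Darmstadt, 1981.
- M. von Strauss. Transformer injectivity & geometric robustness. arXiv:2511.14808, 2025.
- D. Sutter, J. Minder, T. Hofmann and T. Pimentel. The non-linear representation dilemma: is causal abstraction enough for mechanistic interpretability? 2025.
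- S. Xiang. A conditional no-hair theorem for Transformers. arXiv:2610.24133, 2026.

## Appendix A. Preliminaries

### A.1 Analytic tools

**Lemma A.1 (Bounded interpolation).** *Let $f$ be smooth near a compact convex set $\mathcal C\subset\mathbb R^q$, and let $z_1,\dots,z_t\in\mathcal C$. Some polynomial of degree less than $t$ agrees with $f$ at these points and has coefficients bounded by $C(\mathcal C,t)\|f\|_{C^{t-1}(\mathcal C)}$.*

*Proof.* For $t=1$ take a constant. Otherwise write

$$f(z)=f(z_1)+\sum_l(z-z_1)_l\,f_l(z),\qquad f_l(z)=\int_0^1\partial_lf\big(z_1+s(z-z_1)\big)\,ds,$$

and interpolate each $f_l$ at $z_2,\dots,z_t$ by induction. ∎

**Lemma A.2 (Normal families).** *Let $\mathcal K\subset\mathbb R^q$ be a closed ball. Let $\mathcal F$ be a uniformly bounded family of holomorphic maps on its complex $\rho$-neighbourhood.*

1. *If one fixed partial derivative at the centre has norm at least $c>0$ for all $F\in\mathcal F$, then $\inf_F\sup_{\mathcal K}\|F\|>0$.*
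2. *If $\inf_F\sup_{\mathcal K}\|F\|>0$ and the probability law $\mu$ has a density, then $\sup_F\mu\{\theta\in\mathcal K:\|F(\theta)\|<t\}\to0$ as $t\to0$.*

*Proof.* By Montel's theorem, every sequence in $\mathcal F$ has a subsequence converging locally uniformly, with all derivatives.

If (1) failed, some limit would vanish on $\mathcal K$ and have a nonzero derivative at the centre, which is impossible.

If (2) failed, there would be $\eta>0$ and $F_j\to F$ with $\mu(\mathcal K\cap\{\|F_j\|<1/j\})\ge\eta$. Then $\mu(\mathcal K\cap\{\|F\|\le t\})\ge\eta$ for all $t>0$, and hence for $t=0$. But $F\not\equiv0$, and a nonzero real-analytic function on a connected open set has a null zero set (Mityagin, 2015). ∎

### A.2 Proof of Lemma 2.2

Group the placements of a plain tree by their image. This gives

$$N_\tau(u)=\sum_{|x|\le|\tau|}c(\tau,x)\binom ux,\tag{2}$$

where $c(\tau,x)$ counts the surjective placements in $x$. Hence $\kappa\le\kappa_L$.

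Take a root labelled $a$ with $j$ leaves, and sum over the tokens on the leaves. The result is $\sum_{i:u_i=a}i^j$. By the Vandermonde determinant, these sums for $0\le j<m$ determine $u$. Hence $\kappa_L\le m$.

For a forest $F$, let $N_F$ be the product of the counts of its trees, with $N_\varnothing=1$. Let $\mathcal P_{h,j}$ be the span of the $N_F$ over plain forests of height at most $h$ and total size at most $j$. It suffices to prove that

$$\binom{\cdot}{x}\in\mathcal P_{h,|x|}\quad\text{whenever }|x|<2^h.$$

Indeed, a separating word of length $\kappa<2^L$ then forces a separating tree of size at most $\kappa$ and height at most $L$.

We induct on $h$. The empty word is trivial. Otherwise write $x=yaz$ with $|y|,|z|<2^{h-1}$. In noncommuting variables, put $M(u)=\prod_i(1+u_i)=\sum_x\binom uxx$. Splitting at the position of $a$ gives

$$\binom ux=\sum_{i:\,u_i=a}[y]\Big(M(u_{\le i})(1+a)^{-1}\Big)\cdot[z]\Big(M(u_{\le i})^{-1}M(u)\Big),$$

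where $[y]$ extracts a coefficient. Expand the inverses as geometric series. By induction, the summand is a fixed sum of products $A(u_{\le i})A'(u)$ with $A\in\mathcal P_{h-1,j}$, $A'\in\mathcal P_{h-1,j'}$ and $j+j'\le|x|-1$. By (1), summing over $i$ gives an element of $\mathcal P_{h,|x|}$. ∎

### A.3 Thue–Morse words

Let $D_j=M(U_j)-M(V_j)$. Then $D_1=ab-ba$, and $D_{j+1}$ is the commutator $[D_j,M(V_j)-1]$. So $D_j$ has no terms of degree at most $j$. For $j\ge1$ it contains no pure power of $b$, and the linear part of $M(V_j)$ is $2^{j-1}(a+b)$. Therefore $[ab^{j+1}]D_{j+1}=2^{j-1}[ab^j]D_j\ne0$, which proves $\kappa(U_j,V_j)=j+1$.

## Appendix B. The upper bound

We work with a larger class of networks, which will also contain the auxiliary networks of Appendix C.

An *averaging network* of depth $L$ has parameters $\theta$ in an open set $\Theta$. Its initial state $x_i^0$ is, for each token $s_i$, a real-analytic function of $(\theta,P_i)$. Its layers are

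$$A_i^\ell=\frac1i\sum_{j\le i}\Omega_\ell(\theta,x_i^\ell,x_j^\ell),\qquad x_i^{\ell+1}=\Psi_\ell(\theta,x_i^\ell,A_i^\ell).$$

The real-analytic map $\Omega_\ell$ lists a numerator vector and a positive scalar denominator for each head. The map $\Psi_\ell$ is a real-analytic function of $\theta$, $x_i^\ell$ and the ratios of averaged numerators to averaged denominators. Our Transformers have this form.

The *weighted run* on $\pi uw$ replaces $A_i^\ell$ by

$$A_i^\ell=\frac1{n_i}\sum_{\substack{j\le i\\ j\notin\text{slot}}}\Omega_\ell(\theta,x_i^\ell,x_j^\ell)+\varepsilon\,\frac n{n_i}\sum_{\substack{j\le i\\ j\in\text{slot}}}\Omega_\ell(\theta,x_i^\ell,x_j^\ell),\tag{3}$$

where $n_i$ is the number of terms in the first sum. Whenever the second sum is nonempty, $n_i\ge n$. Only ratios enter $\Psi_\ell$, so $\varepsilon=1/n$ gives the original states. Write $G(\theta,\varepsilon)$ for the gap of the weighted run.

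Fix a network and a compact set $\mathcal K\subset\Theta$.

**Lemma B.1 (Uniform holomorphic extension).** *There are $\rho,M>0$, depending only on the network, $\mathcal K$ and $B$, such that all states are holomorphic and bounded by $M$ for complex*

$$\operatorname{dist}(\theta,\mathcal K)<\rho,\qquad|\varepsilon|<\rho/m,$$

*and for complex perturbations of each $P_i$ of size less than $\rho$. The arguments of $\Omega_\ell$ and $\Psi_\ell$ stay in fixed compact subsets of the domains of their holomorphic extensions.*

*Proof.* Take a reference run with real $\theta\in\mathcal K$, the real table and $\varepsilon=0$. By induction on $\ell$, its states lie in a fixed compact set. Each $A_i^\ell$ lies in the convex hull of a compact set of values of $\Omega_\ell$, so its denominators are bounded away from zero. The same argument bounds the real states of the original network.

The defining maps extend to bounded, Lipschitz, holomorphic maps near these compact sets. Suppose that the perturbed states at layer $\ell$ are within $C_\ell\rho$ of the reference states. The first term of (3) moves by $O((C_\ell+1)\rho)$, since it is an average. The second term is $O(m|\varepsilon|)=O(\rho)$. So the next layer is within $C_{\ell+1}\rho$, with $C_{\ell+1}$ independent of $\rho$, $m$ and the context. Choose $\rho$ small enough for all $L$ steps. ∎

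**Lemma B.2 (Tree expansion).** *For each fixed $j$, the coefficient of $\varepsilon^j$ in the last-token state equals $\sum_Fc_FN_F(u)$. The sum is over forests of height at most $L$ and size at most $j$. The vectors $c_F$ do not depend on $u\in\mathcal V^m$. They are $O(1)$, uniformly in the context and in complex $\theta$ within $\rho$ of $\mathcal K$.*

*Proof.* Fix $\theta$ and the context, and number the slot positions $1,\dots,m$. Say that a quantity indexed by $u$ and a slot position $i$ has *type $(h,j)$* if it is a combination of the functions

$$\mathbb 1[u_i=a]\,f(p_i)\,N_F(u_{\le i}),$$

with $O(1)$ coefficients independent of $(u,i)$. Here $f$ is a monomial of degree less than $m$, and $F$ has height at most $h$ and size at most $j$. At a suffix position, use the functions $N_F(u)$ instead.

There are finitely many such functions, so averaging preserves types. A product of types $(h,j)$ and $(h,j')$ has type $(h,j+j')$, because Lemma A.1 reduces a product of monomials to degree less than $m$ on $p_1,\dots,p_m$.

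At $\varepsilon=0$, the states outside the slot do not depend on the slot. A slot token sees only the prefix, so its state and its average depend only on $(u_i,p_i)$. By Lemma B.1 and Cauchy's estimates, the dependence on $p_i$ has $O(1)$ derivatives of each fixed order.

Consequently, any fixed derivative of $\Omega_\ell$ or $\Psi_\ell$ at these arguments is, for fixed tokens, a smooth function of at most two slot vectors $p_i,p_{i'}$, with $O(1)$ derivatives. Apply Lemma A.1 to the at most $m^2$ pairs $(p_i,p_{i'})$, and then reduce degrees as above. This expresses the derivative as a bounded combination of products $f(p_i)f'(p_{i'})$.

We now show by induction that $[\varepsilon^j]x^\ell$ has type $(\ell,j)$ at slot and suffix positions. For $\ell=0$ this is Lemma A.1. Prefix states depend on neither $u$ nor $\varepsilon$.

By Taylor's formula and the preceding paragraph, $[\varepsilon^j]\Omega_\ell(\theta,x_i^\ell,x_{i'}^\ell)$ is a bounded sum of products. In each product one factor has type $(\ell,j_1)$ at $i$, the other has type $(\ell,j_2)$ at $i'$, and $j_1+j_2\le j$.

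The first term of (3) is an average, so its coefficient of $\varepsilon^j$ has type $(\ell,j)$. In the second term, equation (1) turns the sum over $i'$ into tree counts of height at most $\ell+1$ and size at most $j_2+1$. These are evaluated at $u_{\le i}$ for a slot position and at $u$ for a suffix position. The explicit factor $\varepsilon$ accounts for the extra node.

Thus $[\varepsilon^j]A^\ell$ has type $(\ell+1,j)$. Taylor's formula for $\Psi_\ell$ completes the induction. ∎

**Proposition B.3.** *For any averaging network of depth at most $L$, complex $\theta$ within $\rho$ of $\mathcal K$, $j\le k$ and $n\ge2m/\rho$,*

$$\|[\varepsilon^j]G\|\le C\delta_j,\qquad\Big\|G(\theta,1/n)-\sum_{j\le k}n^{-j}[\varepsilon^j]G\Big\|\le Cn^{-k-1}.$$

*In particular, $\|G(\theta,1/n)\|=O(\Gamma)$.*

*Proof.* Tree counts of size at most $k$ are $O(1)$. Telescoping the product gives $|N_F(u)-N_F(v)|\le C\delta_j$ for the forests of Lemma B.2, which proves the first bound. The second is Cauchy's estimate on $|\varepsilon|<\rho/m$. Finally, use $\Gamma\ge n^{-k}$. ∎

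**Proof of Theorem 2.3.** Take $\mathcal K=\{\|\theta\|\le R\}$. For $n\ge2m/\rho$, the first claim is Proposition B.3. For smaller $n$ it follows from the boundedness of states and $\Gamma\ge n^{-k}$.

If the $p_i$ coincide, every tree count is a fixed multiple of a plain count, so $\delta_j=0$ for $j<k$. Then $G(\theta,\cdot)$ vanishes to order at least $k$ at zero and is bounded by $2M$ on $|\varepsilon|<\rho/m$. For $n>m/\rho$, Schwarz's lemma gives

$$\|G(\theta,1/n)\|\le2M\big(m/(\rho n)\big)^k.$$

For smaller $n$, boundedness suffices. ∎

## Appendix C. The lower bound

### C.1 Witness construction: proof of Theorem 2.4

Write $\Delta$ for the value of a quantity on $u$ minus its value on $v$. There are finitely many trees of size at most $k$, so all constants below can be taken uniform over them. Throughout, $n$ is sufficiently large.

**Step 1: Choosing the tree.** Let $\Lambda\geq1$ be a constant fixed in Step 3, and let $n\ge\Lambda$. Among trees of height at most $L$ and size at most $k$, choose $\tau$ to maximize $(\Lambda/n)^{|\tau|}|\Delta N_\tau|$. Put $s=|\tau|$ and $\Gamma_*=n^{-s}|\Delta N_\tau|$.

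Maximality gives $(\Lambda/n)^j\delta_j\le\Lambda^s\Gamma_*$ for all $j\le k$. Since $\delta_k\ge1$, it follows that

$$\Gamma_*\ge\Lambda^{-k}\Gamma,\qquad n^{-j}\delta_j\le\Gamma_*/\Lambda\quad(s<j\le k),\qquad n^{-k-1}\le\Gamma_*/\Lambda.\tag{4}$$

**Step 2: A test network.** Choose $\beta$ with $\sigma^{(j)}(\beta)\ne0$ for all $j$. This is possible because each derivative of $\sigma$ is a nonzero analytic function and so has only countably many zeros.

Give each node $\nu$ of $\tau$ parameters $\xi_\nu\in\mathbb R^d$ and $t_\nu,\lambda_\nu\in\mathbb R$, and collect them in a vector $\omega$. Let $\iota_\nu(i)$ and $\iota_\star(i)$ indicate that the token at position $i$ is $a_\nu$ or $\star$, respectively. Put $e_\nu(i)=\exp\langle\xi_\nu,P_i\rangle$. From the leaves upward, define

$$\hat g_\nu(i)=\begin{cases}\iota_\nu(i),&\nu\text{ a leaf},\\[2pt] \sigma\Big(\beta+t_\nu\iota_\nu(i)+\sum_{\nu'\text{ child of }\nu}\lambda_{\nu'}y_{\nu'}(i)\Big),&\text{otherwise},\end{cases}$$

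$$S_\nu(i)=\sum_{j\le i}e_\nu(j)g_\nu(j),\qquad y_\nu(i)=\frac{S_\nu(i)}{\sum_{j\le i}e_\nu(j)}.$$

We use two versions of $g_\nu$:

- the *masked* version, $g_\nu=(1-\iota_\star)\hat g_\nu$;
- the *balanced* version, $g_\nu=\hat g_\nu-c_\nu\iota_\star$, with further parameters $c_\nu$.

Both are averaging networks of depth at most $L$, in which layer $h$ handles the nodes of height $h$. The denominators do not depend on the tokens, and they are comparable to $i$ for real $\|\omega\|\le1$.

**Step 3: Detecting the tree.** Consider the weighted run of the masked network on $\star^nu\star$, with the given table. This context has the same $\Gamma$ as the original one. In the slot,

$$y_\nu(n+i)=\frac{\varepsilon\sum_{j\le i}e_\nu(n+j)\,\hat g_\nu(n+j)}{Z_\nu+\varepsilon\sum_{j\le i}e_\nu(n+j)},\qquad Z_\nu=\frac1n\sum_{j\le n}e_\nu(j).\tag{5}$$

Let $Y(u)$ be the value of $y_{\rm root}$ at the last token. It is given by (5) with $i=m$, after adding $e_{\rm root}(n+m+1)/n$ to $Z_{\rm root}$. With this modification, put $Z=\prod_\nu Z_\nu$. This is an entire function of $\xi$, bounded on bounded sets uniformly in the context.

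Let $\partial_\nu$ be the following operator. It differentiates once in each $t$ attached to an internal node of the subtree at $\nu$, and once in each $\lambda$ attached to a proper descendant of $\nu$. It then sets these variables to zero. Different children have disjoint sets of parameters, so a node with $q\ge1$ children satisfies

$$\partial_\nu\hat g_\nu=\sigma^{(q+1)}(\beta)\,\iota_\nu\prod_{\nu'\text{ child of }\nu}\partial_{\nu'}y_{\nu'}.$$

The denominators in (5) do not involve $t$ or $\lambda$. Induction up the tree therefore gives, as a power series in $\varepsilon$,

$$Z\,\partial_{\rm root}Y(u)=C_\tau\,\varepsilon^s\sum_\psi\prod_\nu\exp\langle\xi_\nu,p_{\psi(\nu)}\rangle+O(\varepsilon^{s+1}).$$

The sum is over placements of $\tau$ in $u$, and $C_\tau\ne0$ is a product of derivatives of $\sigma$ at $\beta$.

Define the functional $\mathcal DF=\big(\prod_\nu f_\nu(\partial_{\xi_\nu})\big)\partial_{\rm root}(ZF)\big|_{\omega=0}$. Then $\mathcal D[\varepsilon^j]\Delta Y$ is zero for $j<s$ and equals $C_\tau\Delta N_\tau$ for $j=s$.

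Proposition B.3 and Cauchy's estimates in $\omega$ control the remaining terms. At $\varepsilon=1/n$, using (4),

$$|\mathcal D\,\Delta Y|\ge|C_\tau|\Gamma_*-C\sum_{s<j\le k}n^{-j}\delta_j-Cn^{-k-1}\ge\big(|C_\tau|-C'/\Lambda\big)\Gamma_*.$$

Here $C'$ does not depend on $\Lambda$. Fix $\Lambda$ so that the bracket is at least $|C_\tau|/2$ for every tree.

The functions $Z\Delta Y/\Gamma$ are uniformly bounded on a complex neighbourhood of the real unit ball, by Proposition B.3. Apply Lemma A.2(1) to each of the finitely many possible trees. For each context it yields a real $\omega$ with

$$\|\omega\|\le1,\qquad|\Delta Y|\ge c_1\Gamma.\tag{6}$$

Fix this $\omega$. From now on $\varepsilon=1/n$.

**Step 4: Cancelling the prefix.** Run the balanced network on $\pi uw$ and $\pi vw$. From the leaves upward, set

$$c_\nu=\frac{\sum_{j\le n}e_\nu(j)\hat g_\nu(j)}{\sum_{j\le n}e_\nu(j)\iota_\star(j)}.$$

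The denominator is at least $\varphi ne^{-B}$. By induction, all the $c_\nu$ and all states are therefore $O(1)$.

This choice makes $S_\nu(n)=0$. Since $\star$ does not occur in the slot, induction on height shows that the slot values coincide with those of the masked run in Step 3. Hence (6) gives

$$|\Delta S_{\rm root}(n+m)|\ge c_2\,n\,\Gamma.\tag{7}$$

**Step 5: Crossing the suffix.** Let $T=n+m+|w|\le3n$. The two prompts have the same token at each $i>n+m$, so

$$|\Delta S_\nu(i)-\Delta S_\nu(i-1)|\le\frac Cn\sum_{\nu'\text{ child of }\nu}|\Delta S_{\nu'}(i)|.$$

Put $M_\nu=\max_{n+m\le i\le T}|\Delta S_\nu(i)|$. Summing backwards from $T$ over at most $n$ positions gives

$$M_\nu\le|\Delta S_\nu(T)|+C\sum_{\nu'\text{ child of }\nu}M_{\nu'}.$$

By induction on height, $M_{\rm root}\le C'\max_\nu|\Delta S_\nu(T)|$. Together with (7), this yields

$$\max_\nu|\Delta y_\nu(T)|\ge c_3\Gamma.\tag{8}$$

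**Step 6: Realization in the Transformer.** Replace each $\xi_\nu$ by its projection onto $\mathbf 1^\perp$, which leaves $e_\nu$ unchanged. Since $d\ge4s+2$, there are a vector $o$ and a matrix $J\in\mathbb R^{d\times3s}$ such that the columns of $[\,o\ J\,]$ are orthonormal and orthogonal to $\mathbf 1$ and to every $\xi_\nu$.

For a small $\zeta>0$, we keep the residual stream in the form

$$x_i=\zeta^{-2}o+\zeta^{-1}Jh_i+P_i,$$

where $h_i\in\mathbb R^{3s}$ has coordinates $(\iota_\nu,g_\nu,y_\nu)_\nu$. Give every LayerNorm zero bias and gain $\zeta^{-2}/\sqrt d$. Since $x_i\perp\mathbf 1$,

$$\mathrm{LN}(x_i)=x_i/\chi_i,\qquad\chi_i=\sqrt{\|o+\zeta Jh_i+\zeta^2P_i\|^2+\zeta^4d\,\varepsilon_{\rm LN}}.$$

Applying the linear maps $\zeta J^\top$, $\xi_\nu^\top$ and $\zeta^2o^\top$ to this vector gives

$$\frac{h_i+\zeta J^\top P_i}{\chi_i},\qquad\frac{\langle\xi_\nu,P_i\rangle}{\chi_i},\qquad\frac{1+\zeta^2\langle o,P_i\rangle}{\chi_i}.\tag{9}$$

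At $\zeta=0$ these expressions equal $h_i$, $\langle\xi_\nu,P_i\rangle$ and $1$. Choose the weights as follows, writing into $h_i$ through $\zeta^{-1}J$.

- The token embedding supplies $\zeta^{-2}o$, the indicators $\iota_\nu$, the terms $-c_\nu\iota_\star$, and $\hat g_\nu$ for each leaf.
- Block $h$ has one head for each node $\nu$ of height $h$. Its score is the third expression in (9) at the query times the second at the key. Its value is the $g_\nu$ coordinate of the first expression, and it writes to $y_\nu$.
- The MLP of block $h$ has one neuron for each node $\nu$ of height $h+1$. It evaluates $\hat g_\nu$ on the first expression in (9) and adds the result to $g_\nu$.
- All other weights are zero.

Assumption W provides enough heads and neurons.

In the variables $(h_i,P_i)$, the formulas (9) define one averaging network with parameters $(\zeta,\omega,(c_\nu),o,J)$. It is analytic wherever $o\ne0$, including at $\zeta=0$. For our choice of $o$, it reduces at $\zeta=0$ to the balanced network.

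For $|\zeta|\le1$, our parameters lie in a compact set independent of the context. By Proposition B.3 and Cauchy's estimate, $\|\partial_\zeta\Delta h_T\|\le C\Gamma$ there. So (8) gives $\|\Delta h_T\|\ge c_3\Gamma/2$ for a fixed $\zeta>0$ independent of the context.

For this $\zeta$, the Transformer's weights are bounded by a constant $R_0$, and its gap is $G=\zeta^{-1}J\Delta h_T$. This proves Theorem 2.4. ∎

### C.2 Typical weights: proof of Theorem 2.5

Choose $R\ge R_0$ so that the ball $\mathcal K=\{\|\theta\|\le R\}$ has $\mu(\mathcal K)\ge1-\eta/2$. Consider the functions $G/\Gamma$ over all admissible contexts with $n\ge n_0$.

For $n\ge2m/\rho$, Proposition B.3 shows that they are holomorphic and uniformly bounded on a complex neighbourhood of $\mathcal K$. For the finitely many smaller $n$, the prompts have bounded length, the relevant table entries range over a compact set, and $\Gamma\ge n^{-k}$. The same conclusion then holds after shrinking the neighbourhood.

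By Theorem 2.4, each function has supremum at least $c_0$ on $\mathcal K$. Lemma A.2(2) gives $c>0$ with

$$\mu\{\theta\in\mathcal K:\|G(\theta)\|<c\,\Gamma\}\le\eta/2$$

in every such context. Theorem 2.3 supplies the upper bound on $\mathcal K$. ∎

## Appendix D. Proof of Proposition 3.1

**Rough tables.** All $\delta_j$ with $j\le k$ are $O(1)$, so $\Gamma=O(1/n)$. Choose $i$ with $a=u_i\ne v_i$, and put

$$f(p)=\prod_{j\ne i}\frac{\langle p-p_j,\,p_i-p_j\rangle}{\|p_i-p_j\|^2}.$$

This polynomial has degree less than $m$ and $O(1)$ coefficients. The sum $\sum_{j:u_j=a}f(p_j)$ equals $1$, while the corresponding sum for $v$ equals $0$. Expanding $f$ in monomials shows that $\delta_1$ is bounded below by a positive constant.

**Smooth tables.** Trees of size at least $\kappa$ contribute $O(n^{-\kappa})$ to $\Gamma$. Let $|\tau|<\kappa$, and expand each $f_\nu(\gamma(n/K+i/K))$ in powers of $i/K$. This gives

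$$N_\tau(u)=\sum_{j<\kappa-|\tau|}K^{-j}Q_j(u)+O\big(K^{-(\kappa-|\tau|)}\big).$$

Each $Q_j$ is a combination, with coefficients independent of $u$, of sums $\sum_\psi\prod_\nu\psi(\nu)^{j_\nu}$ with $\sum_\nu j_\nu=j$.

A factor $\psi(\nu)$ is produced by attaching a leaf to $\nu$ and summing over its token. Hence $Q_j$ is a combination of plain counts of size $|\tau|+j<\kappa$, and $Q_j(u)=Q_j(v)$ by (2). Since $K\ge n$, we obtain $n^{-|\tau|}|\Delta N_\tau|=O(n^{-\kappa})$. Thus $\Gamma=O(n^{-\kappa})$.

If $\kappa<2^L$, then $k=\kappa$ by Lemma 2.2, and $\Gamma\ge n^{-\kappa}$. ∎
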